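# A Short Proof of Asymptotic Normality for the Fund Skill Density Estimator

Claude

*Autonomous unpublished manuscript*

JEL Classification: C14, C23, C58, G11.
Keywords: Fund skill, kernel density estimation, error-in-variable bias, unbalanced panel

**ABSTRACT**

We give a short proof of the limit theorem of Barras, Gagliardini, and Scaillet (2018) for the kernel estimator of the fund skill density. We expand the conditional density of skill to second order instead of expanding the kernel to infinite order. The original theorem lists no regularity conditions, and we show that it needs some. We assume independent funds, a smooth density of skill given the estimation error, and conditions on three moments of that error. The proof covers every bandwidth in the original statement and includes the fund selection rule. We also obtain the theorem for all four skill measures from primitive conditions on a panel with strictly exogenous regressors.

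## I Introduction

Studies of mutual fund skill work with estimates, whose cross-sectional distribution mixes true differences in skill with noise. Barras, Gagliardini, and Scaillet (2018; BGS hereafter) quantify this effect for $n$ funds observed over $T$ periods. Their main result, Proposition II.1, states that the kernel density estimator with bandwidth $h$ is asymptotically normal, with a smoothing bias of order $h^2$ and an Error-in-Variable (EIV) bias of order $1/T$.[^1]

The proofs we know expand the kernel around the true skill. Each derivative of the kernel costs a factor $1/h$, so the expansion is carried to infinite order. BGS split the error into four terms, write one of them as an infinite series, and integrate its $j$th term by parts $j$ times. They do not prove a bound on the tail of the series, or on the fourth term, which contains the linearization error and the fund selection rule. Okui and Yanagi (2020) also use an infinite series in a closely related model. They devote two appendices to its justification and require $Th^2\to\infty$.

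In this paper, we hold the estimation error fixed. The estimated skill is then a translate of the true skill, and one application of Taylor's formula gives its density, with no reference to the bandwidth. What remains is an ordinary kernel estimator of that density.

This route has three benefits. First, it removes the series, the integrations by parts, and all derivatives of the kernel. Second, it uses three moments of the error instead of all of them. Third, it applies directly to the selected least squares estimates, so the four-term decomposition disappears. Because BGS state no regularity conditions, we supply our own. The main one is that skill has a smooth density given the estimation error. We show that the theorem is false if this condition is simply deleted.

The ingredients are known. The expansion of a density under small measurement error goes back to Chesher (1991). The closest calculation to our first step is in Evdokimov and Zeleneev (2024, proof of Lemma A.1), who study regression with continuous errors that depend on the true value. Jochmans and Weidner (2024) use a smooth conditional density to obtain the bias of the empirical distribution function. Related expansions in risk measurement are due to Gouriéroux, Laurent, and Scaillet (2000) and Fermanian (2014), and BGS use the former for the distribution function. Our second step is the classical argument of Parzen (1962). Our contribution is to prove the BGS theorem by this route, including fund selection, possibly discrete errors, and the multiplicative error in the value added.

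Section II states the results and examines the assumptions. Section III concludes. Appendix A.1 contains the whole proof of the main theorem, and Appendices A.2 and A.3 treat points that the BGS proof leaves aside.

[^1]: Our comments refer to the June 2018 version. The work was later published as Barras, Gagliardini, and Scaillet (2022), whose technical appendix we have not examined.

## II The Asymptotic Distribution of the Density Estimator

### A The Setting

#### A.1 The Skill Measures and the Estimator

The return of fund $i$ is observed when $I_{i,t}=1$ and satisfies

$$r_{i,t}=x_{i,t}'\gamma_i+\varepsilon_{i,t},\qquad t=1,\dots,T. \tag{1}$$

Let $f_t$ denote the factors, $q_{i,t-1}$ the lagged fund size, $\bar q_i$ its mean, and $e_k$ the $k$th unit vector. The skill $m_i$ has density $\phi$ and is one of four measures:

- the gross alpha $\alpha_i=e_1'\gamma_i$ or the value added $\alpha_i\bar q_i$, with $x_{i,t}=(1,f_t')'$;
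- the first-dollar alpha $e_1'\gamma_i$ or the size coefficient $e_2'\gamma_i$, with $x_{i,t}=(1,q_{i,t-1},f_t')'$.

The estimate $\hat m_i$ replaces $\gamma_i$ by its least squares estimate and $\bar q_i$ by the average size $\hat q_i$, both computed over the $T_i=\sum_tI_{i,t}$ observed periods.

Let $\hat Q_i=T_i^{-1}\sum_tI_{i,t}x_{i,t}x_{i,t}'$. The selection indicator $\mathbf 1_i^\chi$ equals one when $\mathrm{eig}_{\max}(\hat Q_i)/\mathrm{eig}_{\min}(\hat Q_i)\le\chi_{1,T}^2$ and $T/T_i\le\chi_{2,T}$, and zero otherwise. The BGS estimator is

$$\hat\phi(m)=\frac1{nh}\sum_{i=1}^n\mathbf 1_i^\chi K\Big(\frac{\hat m_i-m}{h}\Big). \tag{2}$$

We set $\hat m_i=m_i$ for discarded funds, which leaves (2) unchanged, and write $\eta_i=\sqrt T(\hat m_i-m_i)$. As in BGS, $S_i$ is the fund's asymptotic variance of $\eta_i$. We define

$$\psi(y)=E[S_i\mid m_i=y]\,\phi(y),\qquad \psi_{T,j}(y)=E[\mathbf 1_i^\chi\eta_i^j\mid m_i=y]\,\phi(y).$$

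#### A.2 The Assumptions

For a three times continuously differentiable function $g$, let $\|g\|_{(3)}=\max_{0\le k\le3}\|g^{(k)}\|_\infty$.

**Assumption 1 (sampling and kernel).** The factors are given constants, and $(m_i,\hat m_i,\mathbf 1_i^\chi)$ is i.i.d. across funds. The kernel is bounded and symmetric, with $\int K=1$ and $\int|v|^3|K(v)|dv<\infty$. The norms $\|\phi\|_{(3)}$ and $\|\psi\|_{(3)}$ are finite.

**Assumption 2 (smoothness).** For each $T$, there is a random vector $W_i$ that determines $\eta_i$ and $\mathbf 1_i^\chi$, and given which $m_i$ has a density $p_i$ with
$$E\big[(1+|\eta_i|^3)\,\|p_i\|_{(3)}\big]=O(1).$$

**Assumption 3 (moments).** Uniformly on the real line,
$$\psi_{T,0}=\phi+O(T^{-3/2}),\qquad \psi_{T,1}^{(1)}=O(T^{-1}),\qquad \psi_{T,2}^{(2)}=\psi^{(2)}+O(T^{-1/2}).$$

The sampling scheme is the one in the BGS proof. That proof works with linearized errors and no selection, and uses $\psi_{T,0}=\phi$, $\psi_{T,1}=0$, and $\psi_{T,2}=\psi$. Assumption 3 asks that these equalities hold approximately for the actual errors. Assumption 2 replaces the BGS conditions on the infinitely many functions $\psi_{T,j}$, $j\ge3$. It allows the error to be discrete, skewed, and dependent on skill.

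### B The Limit Theorem

#### B.1 Asymptotic Normality

**Proposition II.1** *Let $m_i$ be any of the four skill measures, and let Assumptions 1–3 hold. Suppose that $n,T\to\infty$, $h\to0$, $nh\to\infty$, and $\sqrt{nh}\,(h^3+T^{-3/2})\to0$. Then, at every point $m$,*

$$\sqrt{nh}\,\big(\hat\phi(m)-\phi(m)-bs(m)\big)\Rightarrow N\big(0,K_1\phi(m)\big), \tag{3}$$

*where $K_1=\int K(v)^2dv$, $K_2=\int v^2K(v)dv$, and*

$$bs(m)=\frac12h^2K_2\,\phi^{(2)}(m)+\frac1{2T}\psi^{(2)}(m). \tag{4}$$

**Proof.** Appendix A.1. ■

The limit and both bias terms are those of BGS. Their rate condition contains one more term, printed as $h^2T$ in their proposition and as $h^2/T$ in their appendix. Either version implies ours.

The proof has two steps. Define $g_T$ by $P[\mathbf 1_i^\chi=1,\ \hat m_i\in dy]=g_T(y)dy$. The first step shows that

$$g_T=\phi+\frac1{2T}\psi^{(2)}+O(T^{-3/2})\quad\text{uniformly}. \tag{5}$$

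The EIV bias is therefore present before any smoothing takes place. The second step obtains (3) from (5) and Assumption 1 alone.

#### B.2 Primitive Conditions for the Four Measures

The theorem can also be derived from conditions on the panel itself. Let $\theta_i$ collect permanent fund characteristics, such as residual volatility and mean size, which may be correlated with skill. Let $D_i=(I_{i,t},q_{i,t-1},\varepsilon_{i,t})_{t\le T}$, and define

$$\hat G_i=\frac1T\sum_tI_{i,t}x_{i,t}x_{i,t}',\quad Z_i=\frac1{\sqrt T}\sum_tI_{i,t}x_{i,t}\varepsilon_{i,t},\quad V_i=\frac1{\sqrt T}\sum_tI_{i,t}(q_{i,t-1}-\bar q_i).$$

We write $X=O_*(c_T)$ when $E\|X/c_T\|^r=O(1)$ for every $r\ge1$.

**P1.** The vectors $(m_i,\theta_i,D_i)$ are i.i.d. Given $\theta_i$, the skill $m_i$ is independent of $D_i$ and has a density $p_i$ with $\|p_i\|_{(3)}=O_*(1)$.

**P2.** The residual $\varepsilon_{i,t}$ has mean zero given $\theta_i$ and the entire paths of $I_{i,\cdot}$ and $x_{i,\cdot}$.

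**P3.** For some symmetric matrices $G_i$ and $\Omega_i$ that depend only on $\theta_i$,
$$\hat G_i=G_i+O_*(T^{-1/2}),\qquad Z_i=O_*(1),\qquad E[Z_iZ_i'\mid\theta_i]=\Omega_i+O_*(T^{-1/2}).$$
The eigenvalues of $G_i$ lie in $[2c,1/c]$ for a constant $c>0$. The thresholds $\chi_{1,T}$ and $\chi_{2,T}$ tend to infinity at most polynomially.

**P4 (value added only).** Sizes are at least $\underline q>0$. Their mean given $\theta_i$ and the path of $I_{i,\cdot}$ is $\bar q_i=O_*(1)$, a function of $\theta_i$. Condition P2 holds given the size path as well, P3 holds with $(Z_i',V_i)'$ in place of $Z_i$, and $\|y^jp_i(y)\|_{(3)}=O_*(1)$ for $j\le3$.

Condition P3 expresses weak serial dependence: time averages fluctuate at the rate $T^{-1/2}$.

**Proposition II.2** *Let the factors and the kernel be as in Assumption 1. Assume P1–P3, and also P4 for the value added. Then (3) holds for each of the four measures under the rate conditions of Proposition II.1. The variance $S_i$ is the limit of the variance of $\tau_iT^{-1/2}\sum_tI_{i,t}u_{i,t}$ given $(\theta_i,m_i)$, where $\tau_i=1/(G_i)_{11}$, $Q_i=\tau_iG_i$, and*

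$$u_{i,t}=\begin{cases}e_k'Q_i^{-1}x_{i,t}\varepsilon_{i,t}&\text{for the coefficient }e_k'\gamma_i,\\[2pt] \alpha_i(q_{i,t-1}-\bar q_i)+\bar q_i\,e_1'Q_i^{-1}x_{i,t}\varepsilon_{i,t}&\text{for the value added.}\end{cases}$$

**Proof.** Appendix A.2. ■

We follow the BGS definition of $S_i$ as an asymptotic variance. Their displayed formula omits the conditional expectation, the centering of $q_{i,t-1}$, and the factor $\tau_i$ that appears in their appendix.

### C Analysis of the Assumptions

#### C.1 Moment Conditions Are Not Enough

Consider a balanced panel with an intercept only, in which every fund is selected. Let $\phi$ be infinitely differentiable and supported in $[1/4,3/4]$, with $\phi(1/2)>0$. Given $m_i$, let the returns be i.i.d. Bernoulli with mean $m_i$. Take the Gaussian kernel.

Assumptions 1 and 3 hold, with $\psi_{T,1}=0$ and $\psi_{T,2}=\psi$. Moreover, $E[\eta_i^j\mid m_i=y]$ is a polynomial of degree at most $j$. By Hoeffding's inequality it is bounded on $[0,1]$ uniformly in $T$, and hence so are its coefficients. Every derivative of every $\psi_{T,j}$ is therefore bounded in $T$.

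Now take $T$ odd, $n=T^3$, and $h=T^{-2}$, which satisfies the BGS rate conditions in either version. Since $|\hat m_i-1/2|\ge1/(2T)$, we have $\hat\phi(1/2)\le T^2K(T/2)\to0$, and (3) fails. A condition beyond the boundedness and smoothness of each $\psi_{T,j}$ is thus unavoidable.

#### C.2 Relation to the Series Argument

Our conditions cover cases in which the BGS series diverges, including their own Gaussian reference model. Take a balanced panel with an intercept only, and let $m_i$ and $\log S_i$ be independent standard normals. Given both, let the residuals be i.i.d. $N(0,S_i)$. Then P1–P3 hold with $\theta_i=S_i$.

The $j$th term of the BGS series is $\frac{(-1)^j}{j!\,T^{j/2}}\int K(v)\psi_{T,j}^{(j)}(m+hv)dv$, and here $\psi_{T,2k}=(2k-1)!!\,e^{k^2/2}\phi$. With the Gaussian kernel and $m=0$, term $2k$ has absolute value

$$\binom{2k}{k}\frac{e^{k^2/2}}{\sqrt{2\pi}\,(4T)^k(1+h^2)^{k+1/2}},$$

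which tends to infinity with $k$ for every $T$ and $h$.

Conversely, suppose we grant the two bounds that BGS leave unproved: their fourth term is negligible, and the terms $j\ge3$ of their expansion sum to at most $CT^{-3/2}$ in absolute value, uniformly in $m$ and $h$. Let $\mu$ be the law of their linearized estimate minus the measure with density $\phi+\psi^{(2)}/(2T)$. The second bound says that the convolution of $\mu$ with $h^{-1}K(\cdot/h)$ is bounded by $CT^{-3/2}$. Letting $h\to0$ gives $|\int g\,d\mu|\le CT^{-3/2}\int|g|$ for every continuous $g$ with compact support, which is (5) for the linearized estimate. In this reading, BGS assume the expansion that our first step proves, and our second step recovers their conclusion without Assumption 2.

### D Extensions

#### D.1 Cross-Sectional Dependence

BGS adopt independence across funds to ease their exposition. Conditioning on the errors lets us relax it. Let $\rho_{ij}$ be the supremum of the correlations between square-integrable functions of $W_i$ and of $W_j$.

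**Proposition II.3** *Proposition II.1 remains true if independence across funds is replaced by the following conditions: (i) the funds are identically distributed; (ii) given $(W_1,\dots,W_n)$, the skills are independent with densities $p_i$; (iii) $E\|p_i\|_\infty^2=O(1)$ and $\frac hn\sum_{i,j}\rho_{ij}\to0$.*

**Proof.** Appendix A.3. ■

The last condition permits arbitrary dependence among the $W_i$ within independent blocks of size $o(1/h)$.

#### D.2 Biased Fund Estimates

Without strict exogeneity, least squares typically has a bias of order $1/T$ (Stambaugh (1999)). Suppose the middle condition of Assumption 3 becomes $\psi_{T,1}^{(1)}=T^{-1/2}\zeta+O(T^{-1})$, with $\zeta$ bounded and Lipschitz. The proof in Appendix A.1 then applies with $\psi^{(2)}/2-\zeta$ in place of $\psi^{(2)}/2$, so the bias gains the term $-\zeta(m)/T$. This explains why formula (4) requires a centering condition such as P2.

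## III Conclusion

When skill has a smooth density given the estimation error, and the sampling and moment conditions above hold, the BGS theorem follows from Taylor's formula and the central limit theorem for bounded variables. The EIV bias belongs to the density of the estimates. Computing it before smoothing removes the need for an infinite expansion.

## IV Appendix

We use the following case of Lindeberg's theorem. If each row of an array consists of independent centered variables bounded by $\epsilon_n\to0$, with total variance $\sigma_n^2\to\sigma^2\ge0$, then the row sums converge in law to $N(0,\sigma^2)$.

### A.1 Proof of Proposition II.1

**(i) The density of the estimates.** Given $W_i$, the estimate $\hat m_i$ is $m_i$ shifted by the constant $\eta_i/\sqrt T$. Conditioning on $W_i$ therefore gives

$$g_T(y)=E\big[\mathbf 1_i^\chi\,p_i(y-\eta_i/\sqrt T)\big],\qquad \psi_{T,j}(y)=E\big[\mathbf 1_i^\chi\eta_i^j\,p_i(y)\big],\quad j=0,1,2.$$

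Assumption 2 allows differentiation under the expectation, so Taylor's formula for $p_i$ yields

$$\Big\|g_T-\psi_{T,0}+\frac{\psi_{T,1}^{(1)}}{\sqrt T}-\frac{\psi_{T,2}^{(2)}}{2T}\Big\|_\infty\le\frac{E\big[|\eta_i|^3\|p_i^{(3)}\|_\infty\big]}{6\,T^{3/2}}=O(T^{-3/2}).$$

Substituting Assumption 3 gives (5).

**(ii) The kernel estimator.** Let $Y_i=\mathbf 1_i^\chi K((\hat m_i-m)/h)$, so that $\hat\phi(m)=\sum_iY_i/(nh)$ and

$$h^{-1}E[Y_i^k]=\int K(v)^k\,g_T(m+hv)\,dv,\qquad k=1,2. \tag{6}$$

By (5) and the smoothness of $\phi$ and $\psi$, uniformly in $v$,

$$g_T(m+hv)=\phi(m)+hv\,\phi^{(1)}(m)+\frac{h^2v^2}2\phi^{(2)}(m)+\frac{\psi^{(2)}(m)}{2T}+O\Big(h^3|v|^3+\frac{h|v|}T+T^{-3/2}\Big).$$

Insert this in (6). Since $\int vK(v)dv=0$ and $h/T\le\max(h,T^{-1/2})^3$,

$$h^{-1}E[Y_i]=\phi(m)+bs(m)+O(h^3+T^{-3/2}),\qquad h^{-1}E[Y_i^2]\to K_1\phi(m). \tag{7}$$

The left side of (3) thus equals $\sum_i(Y_i-E[Y_i])/\sqrt{nh}+o(1)$. The summands are independent, centered, and bounded by $2\|K\|_\infty/\sqrt{nh}\to0$. Their total variance is $h^{-1}E[Y_i^2]-O(h)\to K_1\phi(m)$. Lindeberg's theorem gives (3). ■

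### A.2 Proof of Proposition II.2

We drop the index $i$ and take $W=(\theta,D)$. By P1, the density $p$ of skill given $W$ depends only on $\theta$, and $\phi=E[p]$ has finite norm $\|\phi\|_{(3)}$. Bounds of type $O_*$ can be multiplied, by Hölder's inequality, and are preserved by conditional expectations, by Jensen's inequality.

**(i) Fund selection.** Let $d=\|\hat G-G\|/c=O_*(T^{-1/2})$, in operator norm. If $d\le1$, the eigenvalues of $\hat G$ lie in $[c,c+1/c]$. Because $T_i/T=\hat G_{11}$ and $\hat Q=\hat G/\hat G_{11}$, the fund is then selected once $T$ exceeds a fixed value. Hence

$$1-\mathbf 1^\chi\le d^3=O_*(T^{-3/2}). \tag{8}$$

As in Gagliardini, Ossola, and Scaillet (2016), selection controls the inverse matrix. Since $\mathrm{eig}_{\max}(\hat Q)\ge\hat Q_{11}=1$, a selected fund has $\|\hat G^{-1}\|\le\chi_{1,T}^2\chi_{2,T}\le T^\kappa$ for some constant $\kappa>0$. Let $H=\hat G^{-1}$ for selected funds and $H=0$ otherwise. Then $\|H\|\le1/c+T^\kappa d^{2\kappa}=O_*(1)$, and

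$$H-G^{-1}=H(G-\hat G)G^{-1}-(1-\mathbf 1^\chi)G^{-1}=O_*(T^{-1/2}). \tag{9}$$

**(ii) The three regression coefficients.** Here $\eta=e_k'HZ=O_*(1)$ is a function of $W$, so Assumption 2 holds. Condition P2 gives $E[\eta\mid\theta]=0$. By (9) and P3,

$$E[\eta^2\mid\theta]=S+O_*(T^{-1/2}),\qquad S=e_k'G^{-1}\Omega G^{-1}e_k=O_*(1).$$

Thus $\psi=E[Sp]$ has finite norm $\|\psi\|_{(3)}$, and

$$\psi_{T,0}-\phi=-E[(1-\mathbf 1^\chi)p],\qquad\psi_{T,1}=0,\qquad\psi_{T,2}^{(2)}-\psi^{(2)}=E\big[(E[\eta^2\mid\theta]-S)\,p^{(2)}\big].$$

With (8), this gives Assumption 3, and Proposition II.1 applies.

**(iii) The value added.** The error is now affine in skill, so we verify (5) directly. Let $\hat\tau=T/T_i$ for selected funds and zero otherwise. Then $\hat\tau\le\|H\|$, and the scalar version of (9) gives $\hat\tau=\tau+O_*(T^{-1/2})$. From $\hat\alpha\hat q-\alpha\bar q=\hat q(\hat\alpha-\alpha)+\alpha(\hat q-\bar q)$, we get $\eta=\ell(m_i)$, where

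$$\ell(y)=A+By,\qquad B=\hat\tau V/\bar q,\qquad A=\bar q\,(1+B/\sqrt T)\,e_1'HZ.$$

Both coefficients are $O_*(1)$ functions of $W$ and vanish for discarded funds. By P4, they have mean zero given $\theta$. Up to $O_*(T^{-1/2})$, $A$ equals $\bar q\,e_1'G^{-1}Z$ and $B$ equals $\tau V/\bar q$. The coefficients of the quadratic $E[\ell(y)^2\mid\theta]$ are therefore within $O_*(T^{-1/2})$ of those of

$$\Sigma(y)=w(y)'\,\Omega\,w(y),\qquad w(y)=(\bar q\,e_1'G^{-1},\ \tau y/\bar q)'.$$

Hence $S=\Sigma(m_i)$, and $\psi=E[\Sigma p]$ has finite norm $\|\psi\|_{(3)}$ by P4.

Fix $y$. For $0\le s\le T^{-1/2}$, we have $1+sB\ge\underline q/\bar q$, because $1+B/\sqrt T$ equals $\hat q/\bar q$ or $1$. Define

$$F_j(s)=(1+sB)^{-j-1}(\ell^jp)^{(j)}(z_s),\qquad z_s=\frac{y-sA}{1+sB}.$$

Then $F_0(s)$ is the density of $m_i+s\ell(m_i)$ at $y$, given $W$. We have $dz_s/ds=-\ell(z_s)/(1+sB)$, and Leibniz's rule gives

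$$(\ell^{j+1}p)^{(j+1)}=\ell\,(\ell^jp)^{(j+1)}+(j+1)B\,(\ell^jp)^{(j)}.$$

It follows that $dF_j/ds=-F_{j+1}$ for $j\le2$. Also, $|F_3|\le(\bar q/\underline q)^4\|(\ell^3p)^{(3)}\|_\infty=O_*(1)$. Taylor's formula in $s$, applied to $g_T(y)=E[\mathbf 1^\chi F_0(T^{-1/2})]$, now yields

$$g_T=E[\mathbf 1^\chi p]-\frac{E[(\ell p)^{(1)}]}{\sqrt T}+\frac{E[(\ell^2p)^{(2)}]}{2T}+O(T^{-3/2})$$

uniformly in $y$. By (8) and conditioning on $\theta$, the three expectations equal $\phi+O(T^{-3/2})$, zero, and $\psi^{(2)}+O(T^{-1/2})$. This is (5), and step (ii) of Appendix A.1 gives (3).

Finally, $G^{-1}=\tau Q^{-1}$ turns both expressions for $S$ into those stated in the proposition. ■

### A.3 Proof of Proposition II.3

Equation (7) does not use independence. Let $\mathcal W=(W_1,\dots,W_n)$ and

$$U_{k,i}=h^{-1}E[Y_i^k\mid\mathcal W]=\mathbf 1_i^\chi\int K(v)^k\,p_i\big(m+hv-\eta_i/\sqrt T\big)\,dv,\qquad k=1,2.$$

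This is a function of $W_i$ bounded by $\|p_i\|_\infty\int|K|^k$. Its cross-sectional average $\bar U_k$ therefore has variance $O(n^{-2}\sum_{i,j}\rho_{ij})=o(1/(nh))$. By (7), the left side of (3) equals

$$\frac1{\sqrt{nh}}\sum_i\big(Y_i-E[Y_i\mid\mathcal W]\big)+o_p(1).$$

Given $\mathcal W$, the scaled summands are independent, centered, and bounded by $\epsilon_n=2\|K\|_\infty/\sqrt{nh}$. Their total variance $\sigma_n^2=\bar U_2-O_p(h)$ converges in probability to $K_1\phi(m)$. Comparing factor by factor, the conditional characteristic function of the sum at $\lambda$ differs from $e^{-\lambda^2\sigma_n^2/2}$ by at most $(|\lambda|^3\epsilon_n+\lambda^4\epsilon_n^2)\sigma_n^2=o_p(1)$. Taking expectations and using bounded convergence gives (3). ■
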